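# Offers Versus Executed Trades in Sequential Resource Trading: A Tight Trade-off at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two greedily rational agents exchange $n\ge2$ divisible resources. One agent makes offers, observes only acceptance or rejection, and must execute every accepted offer. Murthy, Karabag, and Topcu bound the number of rejections at a single state of this process. We determine how the length of the whole negotiation depends on the number of executed trades. Suppose that utilities are concave, Lipschitz, and smooth, and that offers may have any size. For fixed $n$ and $r$ and $\epsilon\to0$, the least number of offers with which a randomized protocol reaches an $\epsilon$-weakly Pareto optimal state in at most $r$ trades is
$$(1/\epsilon)^{\Theta(\min\{n,\;n^2/r\})},$$
with absolute constants in the exponent. In particular, $\Theta(n^2)$ trades are necessary and sufficient with a budget of $1/\epsilon$ offers. The lower bound holds for all $\epsilon\le(10n)^{-15n}$. In that range it also shows that every protocol needs $\Omega(n^2\log(1/\epsilon))$ offers, and it gives a bound of the same order for smooth convex minimization by comparisons.

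## I. Introduction

An agent that does not know its partner's preferences can learn them by making offers. The two possible responses have different costs. A rejection costs a message. An acceptance transfers resources, and an agent that gained from the transfer will not agree to undo it. It is therefore natural to count offers and executed trades separately.

We consider the model of Murthy, Karabag, and Topcu [1]. Their algorithm, ST-CR, refines a cone of candidate gradients, and its angle falls below $\epsilon$ after $O(n^2\log(1/\epsilon))$ consecutive rejections. Their guarantee for the sequence of accepted trades is asymptotic. This leaves open how few trades any algorithm could use, and how far additional rejections can substitute for them.

One trade suffices if the offering agent goes through a fine grid of states in decreasing order of its own utility. This takes about $\epsilon^{-n}$ offers. We show that, as $\epsilon\to0$, allowing up to $n$ trades improves this exponent by at most a constant factor. Beyond $n$ trades, the exponent decreases in proportion to $1/r$.

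Our contributions, all for concave, Lipschitz, and smooth utilities, are as follows.

1. We give a randomized protocol that uses $k$ offers and $O(n^2\log(1/\epsilon)/\log k)$ trades. It requires $\epsilon$ to be small in terms of $n$, and it covers every $k$ from a power of $\log(1/\epsilon)$, depending on $n$, up to $\epsilon^{-(n+1)}$. It uses offers of unrestricted size.
2. For $\epsilon\le(10n)^{-15n}$, we prove that every randomized protocol with $k$ offers and $r$ trades satisfies $(r+n)\log(k+1)=\Omega(n^2\log(1/\epsilon))$.
3. In the same range we prove $k=\Omega(n^2\log(1/\epsilon))$, whatever the number of trades. This bound extends to convex minimization with one-bit responses.

### A. Related Works

**Automated Negotiation.** The closest work is [1]. Offering outcomes in order of the proposer's preference is a standard concession strategy; see [2] for a version that ranks them by expected utility. We know of no earlier trade-off between offers and executed trades in this model.

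**Comparison-Based Optimization.** Karabag, Neary, and Topcu [3] minimize smooth convex functions with $\tilde O(n^4)$ comparisons. Zhang and Li [4] obtain $\tilde O(n^2)$, and Richtárik and Mahran [5] give the explicit bound $O(n^2\log(1/\epsilon)\log(n/\epsilon))$. In these works a comparison does not change the state, and both responses cost the same. Our protocol borrows the idea of localizing a convex set through random samples, as in Bertsimas and Vempala [6]. The additional difficulty here is that each sample shrinks the set being sampled.

**Lower Bounds for Convex Optimization.** Kerger [7] and Zhang et al. [8] prove nearly quadratic lower bounds for exact function values. For smooth functions, Dorn et al. [9] prove $\Omega(n^2)$ and, by a separate construction, $\Omega(n\log(1/\epsilon))$. These bounds also apply to comparisons. We obtain the order $n^2\log(1/\epsilon)$ at high accuracy, although for one-bit responses only.

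Basu, Kerger, and Molinaro [10] prove a bound of this order for deterministic feasibility algorithms that read bits of separating hyperplanes. They conjecture the analogous bound for minimization. Corollary 2 proves its continuous case at high accuracy.

Our lower bound uses several known ideas. Maxima whose pieces appear one at a time go back to Nemirovski and Yudin [11], and local smoothing of such functions is used in [12]. Marsden et al. [13] exploit the information carried by robustly independent points near a hidden subspace. Lobanov [14] uses such points in a comparison lower bound. Our construction hides a nested sequence of affine subspaces at geometrically separated scales.

### B. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^n$, and $\omega_n$ for its volume. The uniform probability measure on the unit sphere is $\sigma$. A function $f$ is $\beta$-smooth if $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\beta\|y-x\|^2/2$ on its domain. We put $\Lambda=\ln(1/\epsilon)$, and $O_n(\cdot)$ hides constants that depend only on $n$.

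We use John's theorem [15]: for every convex body $Z\subset\mathbb R^n$, there are a point $z$ and an origin-centered ellipsoid $E$ with $z+E\subseteq Z\subseteq z+nE$.

## II. Sequential Multi-Issue Trading Problem

The total amount of each resource is fixed, so the offering agent's holdings determine the state. After a change of units and origin, the state space is $X=[-1,1]^n$, where $n\ge2$.

The offering and responding agents have utilities $f^A,f^B:X\to\mathbb R$. Both are concave, continuously differentiable, $1$-Lipschitz, and $1$-smooth. Other constants can be absorbed by rescaling the utilities and $\epsilon$.

We identify an offer with the state it would produce. At state $x$, the offering agent may offer any $y\in X$ with $f^A(y)\ge f^A(x)$. If $f^B(y)\ge f^B(x)$, the offer is accepted and the state becomes $y$. We call this a *trade*. Otherwise the state is unchanged. As in [1], both inequalities are weak.

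A state $x$ is *$\epsilon$-weakly Pareto optimal*, or *$\epsilon$-optimal*, if no state improves both utilities by more than $\epsilon$. Later trades preserve this property. All later states lie in the convex set
$$\mathcal L(x)=\{y\in X:f^A(y)\ge f^A(x),\ f^B(y)\ge f^B(x)\},$$
which we call the *lens* of $x$.

**Problem definition.** A protocol knows $f^A$, the initial state, and $\epsilon$. It may randomize, and its computation is unrestricted. A *$(k,r)$-protocol* makes at most $k$ offers and executes at most $r$ trades in every run. It is *$\epsilon$-successful* if, on every instance, its final state is $\epsilon$-optimal with probability at least $2/3$. Let $k^*(n,r,\epsilon)$ be the least $k$ for which an $\epsilon$-successful $(k,r)$-protocol exists.

## III. Sequential Trading with Shadow Refinement

Our protocol, Sequential Trading with Shadow Refinement (ST-SR), maintains a convex set $Z$ that should contain the current lens. Initially $Z=X$. Each round uses at most $n+1$ trades and reduces the volume of $Z$ by a power of $k$.

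In a round, the offering agent first demands a large benefit and gradually lowers the demand. At the first acceptance, the acceptable states form a small set that can still be found by sampling. The agent then holds its own utility fixed and obtains $n-1$ further acceptances. Only one utility now changes, so each acceptance is likely to leave a substantial fraction of the acceptable directions available. The $n$ samples determine a small set that encloses the new lens.

We use the parameters
$$\eta=k^{-1/8},\quad \delta=\Lambda^{-2},\quad \Gamma=2n^{3/2},\quad a_0=\tfrac12\epsilon^5\eta^4,\quad \lambda=\ln(\Gamma/a_0),$$
$$Q_1=n!\,n^n\omega_n\delta^{-n(n+1)},\qquad Q_2=n!\,n\,2^n\omega_n(1+\lambda).$$
Unless it halts earlier, ST-SR performs
$$N=\left\lfloor \frac{2n\ln(2\sqrt n/\epsilon)}{\ln(1/\eta)}\right\rfloor+1$$
rounds of the following four stages.

**Stage 1: Leaving the Boundary.** Put $c=\epsilon/(4n)$ and $\mu=c^2/(2\sqrt n)$. Let $\mathcal E$ be the set of signed coordinate vectors $e$ with $x+ce\in X$. For each vertex $v$ of
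$$\Pi=\{v\in\operatorname{conv}\mathcal E:\langle\nabla f^A(x),v\rangle\ge c\},$$
offer $(1-\mu)(x+cv)$, stopping at the first acceptance. If there is none, halt.

**Stage 2: Lowering the Demand.** Let $x$ be the new state. Halt if $Z$ has volume zero. Otherwise take $E$ from John's theorem for $Z$, and a linear map $M$ with $M\mathbb B=2nE$. For the rest of the round, a vector $y$ represents the state $x+My$. Define
$$Y=\{y\in\mathbb B:x+My\in X\},$$
$$F(y)=f^A(x+My)-f^A(x),\qquad G(y)=f^B(x+My)-f^B(x).$$
Halt if $\max_YF\le\epsilon$.

The measure
$$\nu(S)=\frac1{n\omega_n}\int_S\|y\|^{-n}\,dy$$
is $d\sigma(v)\,dt/t$ in polar coordinates, so it gives equal weight to all scales. Choose levels $a_0<a_1<\dots<a_J=\max_YF$ with
$$\nu\{y\in Y:a_j\le F(y)<a_{j+1}\}\le\eta^2,\qquad J\le1+\lambda\eta^{-2}.\tag{1}$$

For a unit vector $v$ and $a>0$, let $\pi_a(v)$ be the first point $y\in Y$ on the ray $\{tv:t\ge0\}$ with $F(y)=a$, if there is one. A *draw at level $a$* samples a fresh $v\sim\sigma$ and offers $\pi_a(v)$ if it exists.

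For $j=J,J-1,\dots,0$, make $\lceil\eta^{-3}\rceil$ draws at level $a_j$. End the stage at the first acceptance. If it occurs at level $a_J$, halt. If there is no acceptance, go to Stage 4.

**Stage 3: Sampling the Shadow.** Let $p_1=\pi_a(v_1)$ be the accepted offer. Keep the same origin and the same level $a$, and continue drawing until there are $n$ accepted offers $p_i=\pi_a(v_i)$. Halt if $\lceil\eta^{-7}\rceil$ consecutive draws produce no acceptance. Put $\Delta=|\det(v_1,\dots,v_n)|$.

**Stage 4: Refining the Enclosure.** Define a set $P$ according to three cases.

1. If Stage 2 had no acceptance, $P=\{y:0\le\langle\nabla F(0),y\rangle\le\eta\|\nabla F(0)\|\}$.
2. If $\Delta\le\eta$, then $P=\{\sum_i c_iv_i:|c_i|\le Q_1\}$.
3. If $\Delta>\eta$, then $P$ consists of the points within distance $Q_2\eta$ of the hyperplane through $p_1,\dots,p_n$.

Replace $Z$ by $Z\cap(x+M(P\cap\mathbb B))$.

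### A. Theoretical Guarantees of ST-SR

The first part of the following theorem records the grid protocol from the introduction. The second gives the guarantee of ST-SR. The proof is in Appendix A.

**Theorem 1.** *For every $n\ge2$ there are $\epsilon_n>0$ and $C_n$ such that the following hold for all $\epsilon\le\epsilon_n$.*

1. *There is a deterministic $\epsilon$-successful $(\epsilon^{-(n+1)},1)$-protocol.*
2. *If $\Lambda^{C_n}\le k\le\epsilon^{-(n+1)}$, then ST-SR is $\epsilon$-successful, makes at most $k$ offers, and executes at most $30n^2\Lambda/\ln k$ trades.*

## IV. Limits of Sequential Trading

In our hard instances, one resource acts as money. The responding agent wants the remaining resources to satisfy $n-1$ random affine equations, whose importance decreases geometrically.

An equation affects no response until some offer nearly satisfies all the preceding ones. A successful protocol must therefore make a sequence of offers that satisfy increasingly many equations to increasing precision. Together, these offers carry order $n^2\Lambda$ bits of information about the instance. A negotiation with few acceptances has too few possible histories to supply them.

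**Theorem 2.** *Let $n\ge2$ and $\epsilon\le(10n)^{-15n}$. Every $\epsilon$-successful $(k,r)$-protocol satisfies*
$$(r+n-1)\ln(k+1)\ge\frac{n^2\Lambda}{50}\qquad\text{and}\qquad k\ge\frac{n^2\Lambda}{100}.$$
*This holds even if $f^A$ is a fixed linear function and the initial state is the center of $X$.*

The proof is in Appendix B. The two theorems determine the exponent up to an absolute constant.

**Corollary 1.** *For all integers $n\ge2$ and $r\ge1$,*
$$\frac1{100}\min\Big\{n,\frac{n^2}r\Big\}\le\liminf_{\epsilon\to0}\frac{\ln k^*(n,r,\epsilon)}{\Lambda}\le\limsup_{\epsilon\to0}\frac{\ln k^*(n,r,\epsilon)}{\Lambda}\le30\min\Big\{n,\frac{n^2}r\Big\}.$$

*Proof.* The lower bound follows from Theorem 2 and $r+n-1\le2\max\{r,n\}$. If $30n^2/r\le n+1$, apply Theorem 1(2) with $k=\epsilon^{-30n^2/r}$. Otherwise apply Theorem 1(1). ∎

**Remark (Consequence for ST-CR).** Theorem 2 also applies to protocols that cap the size of their offers. Suppose that an $\epsilon$-successful protocol allows $K=O(n^2\Lambda)$ rejections per state, as cone refinement to angle $\epsilon$ does. Then $k\le(r+1)(K+1)$. For fixed $n$ and $\epsilon\to0$, Theorem 2 forces $r=\Omega(n^2\Lambda/\ln\Lambda)$. No choice of heuristic offers, magnitudes, or cone updates avoids this bound.

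The bound on $k$ does not rely on offers being binding.

**Corollary 2.** *Let $n$ and $\epsilon$ be as in Theorem 2. Consider randomized minimization of a convex, $1$-Lipschitz, $1$-smooth function on $[-1,1]^{n-1}$. In each step, the algorithm names a point of this cube. It receives one bit, which may be any function it chooses of the values and gradients at the points named so far. Finding an $\epsilon$-minimizer with probability $2/3$ requires at least $n^2\Lambda/100-1$ steps in the worst case.*

A comparison of two arbitrary points takes two such steps. The proof is also in Appendix B.

## V. Conclusion

For concave, Lipschitz, and smooth utilities, we determined the high-accuracy trade-off between offers and executed trades, up to an absolute constant in the exponent.

ST-SR shows what is attainable and is not meant for practical use. Its constants grow quickly with $n$, its offers have no size cap, and its Stage 3 offers give the offering agent zero benefit. The hard instances become ill-conditioned as $\epsilon\to0$. We leave open the trade-off at moderate accuracy, under a fixed strong concavity constant, and for deterministic protocols.

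## Appendix

### A. Proof of Theorem 1

**Part 1.** Partition $X$ into $\lceil\sqrt n/\epsilon\rceil^n$ equal cubes. This number is at most $\epsilon^{-(n+1)}$ for small $\epsilon$, and every state is within distance $\epsilon$ of a center. From the initial state $x_0$, offer the centers $y$ with $f^A(y)\ge f^A(x_0)$ in decreasing order of $f^A$. Stop at the first acceptance.

Suppose that some state improves both utilities over the final state $x$ by more than $\epsilon$. A nearest center $y$ then has $f^A(y)>f^A(x)$ and $f^B(y)>f^B(x)\ge f^B(x_0)$. The protocol would have offered $y$ while still at $x_0$, and $y$ would have been accepted. This is a contradiction.

**Part 2.** We take $C_n$ sufficiently large and $\epsilon_n$ sufficiently small. Since $\eta\le\Lambda^{-C_n/8}$, this makes $\eta$ smaller than any required quantity of the form $\Lambda^{-O_n(1)}$. Since $k\le\epsilon^{-(n+1)}$, we have $\lambda=O_n(\Lambda)$.

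**Lemma 1.** *If $x$ is not $\epsilon$-optimal, then $\operatorname{vol}\mathcal L(x)\ge(\epsilon/\sqrt n)^n$.*

*Proof.* Let $z$ improve both utilities by more than $\epsilon$. The cube $z+\frac{\epsilon}{2\sqrt n}(X-z)$ lies in $X$ and within distance $\epsilon$ of $z$. Hence it lies in $\mathcal L(x)$. ∎

**Lemma 2.** *Stage 1 makes at most $4n^2$ offers. Each is permitted and lies at distance at least $\mu$ from the boundary of $X$. If the state is not $\epsilon$-optimal, one of them is accepted.*

*Proof.* Each vertex of $\Pi$ is a vertex of $\operatorname{conv}\mathcal E$ or the point where one of its edges crosses a hyperplane. So there are at most $2n+\binom{2n}2\le4n^2$ vertices.

For $v\in\Pi$ we have $\|v\|\le1$ and $x+cv\in X$. Smoothness gives $f^A(x+cv)\ge f^A(x)+c^2/2$. Multiplying this state by $1-\mu$ moves it by at most $c^2/2$ and creates the stated margin. The offer is therefore permitted. By the same calculation, it is accepted if $\langle\nabla f^B(x),v\rangle\ge c$.

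Suppose that $z$ improves both utilities by more than $\epsilon$. By concavity, $z-x$ has inner product greater than $\epsilon$ with both gradients. Obtain $T$ from $z-x$ by setting to zero all coordinates of magnitude less than $c$. Both inner products remain greater than $3\epsilon/4$, and $\|T\|_1\le2n$. Thus $T/\|T\|_1$ lies in $\Pi$ and has inner product at least $c$ with $\nabla f^B(x)$. Some vertex of $\Pi$ does too. ∎

We next record the geometry of Stage 2. A translate of $E$ lies in $Z\subseteq X$, so
$$\|M\|\le\Gamma,\qquad\operatorname{vol}(M\mathbb B)\le(2n)^n\operatorname{vol}Z.\tag{2}$$
Hence $F$ and $G$ are $\Gamma$-Lipschitz and $\Gamma^2$-smooth, and $Y\supseteq(\mu/\Gamma)\mathbb B$.

Every $y\in Y$ with $F(y)\ge a_0$ satisfies $a_0/\Gamma\le\|y\|\le1$. These points therefore have total $\nu$-measure at most $\lambda$. For $a<\max_YF$, the level set $\{F=a\}$ lies in the boundary of the convex set $\{y\in Y:F(y)\ge a\}$, so it has measure zero. Successive quantiles of $F$ now give levels satisfying (1).

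All offers in Stages 2 and 3 are permitted. Those in Stage 2 increase $f^A$, and those in Stage 3 leave it unchanged.

For $a\ge a_0$, define the convex set
$$S_a=\{y\in Y:F(y)\ge a,\ G(y)\ge0\}.$$
Its *shadow* $U_a$ is the set of unit vectors whose rays meet $S_a$. Since $G$ is concave and $G(0)=0$, we have $v\in U_a$ exactly when $\pi_a(v)$ exists and $G(\pi_a(v))\ge0$. Thus a Stage 2 draw at level $a$ is accepted with probability $\sigma(U_a)$. Polar coordinates also give
$$\nu(S_a)\le\lambda\,\sigma(U_a).\tag{3}$$

Probabilities in the next two lemmas are conditional on the history before the relevant stage, except that $v_1$ is treated as part of Stage 3.

**Lemma 3.** *With probability at least $1-2\delta$, both of the following hold in Stage 2.*

1. *Every level $a$ completed without an acceptance has $\sigma(U_a)<\eta^2$.*
2. *If an acceptance occurs at level $a$, then $\sigma(U_a)\ge\eta^6$.*

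*Proof.* By union bounds, the two failure probabilities are at most $(J+1)e^{-1/\eta}$ and $(J+1)\lceil\eta^{-3}\rceil\eta^6=O(\lambda\eta)$. Each is at most $\delta$. ∎

**Lemma 4.** *Condition on Stage 2 ending with an acceptance at a level $a<a_J$ with $\sigma(U_a)\ge\eta^6$. With probability $1-O_n(\delta)$, Stage 3 does not halt and*
$$S_a\subseteq\Big\{\sum_i c_iv_i:|c_i|\le Q_1\Big\}.$$

*Proof.* Put $U^1=U_a$ and $U^{i+1}=\{v\in U^i:G(\pi_a(v))\ge G(p_i)\}$. Given the earlier accepted directions, the $i$th accepted direction is uniform on $U^i$.

For any real random variable $\xi$ with tail function $\psi(t)=\Pr[\xi\ge t]$, we have $\Pr[\psi(\xi)<\delta]\le\delta$. Applying this to $G(p_i)$ gives $\sigma(U^{i+1})\ge\delta\sigma(U^i)$, except with probability $\delta$. As long as these inequalities hold,
$$\sigma(U^i)\ge\delta^n\sigma(U_a).\tag{4}$$
Each wait for an acceptance then exceeds its limit with probability at most $\exp(-\delta^n/\eta)\le\delta$.

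Let $W=\{tv:v\in U_a,\ 0\le t\le1\}$. This is the intersection of $\mathbb B$ with the cone generated by $S_a$. It is therefore a convex body containing $S_a$, the origin, and all $v_i$. By John's theorem, there is a linear map $L$ such that $LW$ contains a unit ball and lies in a ball of radius $n$. The fraction of $LW$ within distance $t$ of any hyperplane is $O_n(t)$.

For the analysis, take independent radii $\rho_i$ with density $n\rho^{n-1}$ on $[0,1]$, and set $y_i=\rho_iv_i$. Given the past and (4), $y_i$ is uniform on a subset of $W$ of relative volume at least $\delta^n$. Take $t=\delta^{n+1}$. Except with probability $O_n(\delta)$, the vector $Ly_i$ has distance at least $t$ from the span of its predecessors.

When this holds for every $i$,
$$\Delta\ge|\det(y_1,\dots,y_n)|\ge\frac{t^n}{|\det L|}\ge\frac{t^n\operatorname{vol}W}{n^n\omega_n}.$$
Any $n$ vectors in $W$ have determinant of magnitude at most $n!\operatorname{vol}W$, because their simplex with the origin lies in $W$. For $z=\sum_ic_iv_i\in W$, Cramer's rule gives $|c_i|\le n!\operatorname{vol}W/\Delta\le Q_1$. ∎

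**Lemma 5.** *Suppose that $Z$ contains the lens at the start of a round. With probability $1-O_n(\delta)$, either an $\epsilon$-optimal state is reached, or the round is completed and the new $Z$ contains the new lens.*

*Proof.* By Lemma 2, we may assume that Stage 1 ends with a trade to a state $x$ that is not $\epsilon$-optimal. Since $x\in\mathcal L(x)\subseteq Z$ and $Z-Z\subseteq M\mathbb B$, the entire lens is represented in $Y$. Some $y\in Y$ has $F(y),G(y)>\epsilon$. Thus $\max_YF>\epsilon$, and by concavity
$$\|\nabla F(0)\|>\epsilon,\qquad\|\nabla G(0)\|>\epsilon.$$
Also, $Z$ has positive volume by Lemma 1.

An acceptance at level $a_J$ maximizes $f^A$ over the lens and gives an $\epsilon$-optimal state. Exclude this case, and assume the conclusions of Lemmas 3 and 4. We check the three definitions of $P$.

**Case 1: No acceptance.** Let $g_A,g_B$ be the normalized gradients of $F,G$ at $0$. Every point $z$ of the lens has $\langle g_A,z\rangle\ge0$ and $\langle g_B,z\rangle\ge0$.

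Suppose that one such point has $\langle g_A,z\rangle>\eta$. Since $\|z\|\le1$, we get $\|g_A+g_B\|>\eta$. The directions with nonnegative inner product with both gradients have measure
$$\frac{\angle(g_A,-g_B)}{2\pi}>\frac{\eta}{2\pi}.$$
Requiring both inner products to be at least $\eta^2$ removes measure $O_n(\eta^2)$, so measure at least $\eta^2$ remains.

For a remaining direction $v$, put $\tau=\epsilon^4\eta^2\le\mu/\Gamma$. Then $\tau v\in Y$, and
$$\min\{F(\tau v),G(\tau v)\}\ge\epsilon\eta^2\tau-\Gamma^2\tau^2/2\ge a_0.$$
Hence $\sigma(U_{a_0})\ge\eta^2$, contradicting Lemma 3. The lens therefore lies in $P$.

**Case 2: $\Delta\le\eta$.** The new state has $F(p_n)=a$ and $G(p_n)\ge0$, so its lens lies in $S_a$. Lemma 4 gives $S_a\subseteq P$.

**Case 3: $\Delta>\eta$.** Again it suffices to show $S_a\subseteq P$. Write $a=a_j$. Level $a_{j+1}$ was completed without an acceptance. By (1), (3), and Lemma 3,
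$$\nu(S_a)\le\eta^2+\nu(S_{a_{j+1}})\le(1+\lambda)\eta^2.\tag{5}$$

Let $\mathcal H$ be the hyperplane through the $p_i$. Write $p_i=t_iv_i$, and relabel so that $R=t_1$ is the smallest $t_i$. For $z\in S_a$, define
$$p_i'=(1-R/t_i)p_1+(R/t_i)p_i,\qquad z'=(1-R)p_1+Rz.$$
All these points lie in $S_a\cap2R\mathbb B$, and the $p_i'$ lie in $\mathcal H$. Column operations give $|\det(p_1',\dots,p_n')|=R^n\Delta$.

The simplex with base $p_1',\dots,p_n'$ and apex $0$ thus has volume $R^n\Delta/n!$. Its height is at most $\|p_1\|=R$. Moving the apex to $z'$ changes the height to $R\operatorname{dist}(z,\mathcal H)$. Consequently,
$$\frac{R^n\Delta}{n!}\operatorname{dist}(z,\mathcal H)\le\operatorname{vol}(S_a\cap2R\mathbb B)\le n\omega_n(2R)^n\nu(S_a).$$
Using (5) and $\Delta>\eta$, we obtain $\operatorname{dist}(z,\mathcal H)\le Q_2\eta$. ∎

*Proof of Theorem 1(2).* In each case of Stage 4, $\operatorname{vol}(P\cap\mathbb B)\le\eta\Lambda^{O_n(1)}$. By (2), every completed round multiplies $\operatorname{vol}Z$ by at most $\sqrt\eta$. After $N$ rounds,
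$$\operatorname{vol}Z\le2^n\eta^{N/2}<(\epsilon/\sqrt n)^n.$$
Lemmas 1 and 5 show that the final state is $\epsilon$-optimal, except with probability $O_n(N\delta)=O_n(1/\Lambda)\le1/3$.

The number of offers is at most
$$N\big(4n^2+(J+1)\lceil\eta^{-3}\rceil+n\lceil\eta^{-7}\rceil\big)\le\eta^{-8}=k.$$
Finally, $n\Lambda/\ln k\ge n/(n+1)\ge2/3$. For small $\epsilon$, this gives
$$N\le17n\Lambda/\ln k+1\le19n\Lambda/\ln k.$$
There are at most $(n+1)N\le30n^2\Lambda/\ln k$ trades. ∎

### B. Proofs of Theorem 2 and Corollary 2

Put $m=n-1$ and $q=\epsilon^{1/(2n+1)}$. The assumption on $\epsilon$ gives $q\le(10n)^{-6}$. Write a state as $(s,u)\in[-1,1]\times[-1,1]^m$. Let $\bar u=(1,u)\in\mathbb R^n$, with coordinates indexed by $0,\dots,m$.

Choose $b_1,\dots,b_m$ independently and uniformly from $\frac1{2\sqrt n}\mathbb B$, and set
$$w_j=\tfrac12e_j+b_j,\qquad\ell_j(u)=\langle w_j,\bar u\rangle.$$
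Then $\|w_j\|\le1$, and $|\ell_j|\le1$ on the cube. The map $u\mapsto(-2\langle b_j,\bar u\rangle)_{j=1}^m$ sends the cube into itself. By Brouwer's theorem it has a fixed point $u^*$, which is a common zero of the $\ell_j$.

For $\xi$ uniform on $[-1,1]^m$, define
$$H(u)=\mathbb E_\xi\max_{1\le j\le m}\big|q^j\ell_j(u)+q^n\xi_j\big|.$$
The initial state is $(0,0)$, and the utilities are
$$f^A(s,u)=s,\qquad f^B(s,u)=-\tfrac12\big(s+q^nH(u)\big).$$
Define the decreasing closed sets
$$D_t=\Big\{u\in[-1,1]^m:\max_{j\le t}q^j|\ell_j(u)|\le3q^{t+1}\Big\},\qquad1\le t\le m,$$
and let $D_0$ be the whole cube.

**Lemma 6.** *Every instance above has the following properties.*

1. *The utilities satisfy the assumptions of Section II.*
2. *Outside $D_t$, the function $H$ depends only on $w_1,\dots,w_t$.*
3. *If $u\notin D_m$, then $q^nH(u)-q^nH(u^*)>2q^{2n}$. In particular, every reachable $\epsilon$-optimal state has $u\in D_m$.*

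*Proof.* The function $\phi(v)=\mathbb E\|v+q^n\xi\|_\infty$ is convex and $1$-Lipschitz in the maximum norm. Its $j$th partial derivative is $1/(2q^n)$ times the difference of the expectations with $\xi_j$ fixed at $1$ and at $-1$. This derivative is therefore $q^{-n}$-Lipschitz in the maximum norm.

It follows that $H$ is convex and $q$-Lipschitz. Its gradient has Lipschitz constant at most $q^{1-n}\sum_{j\ge1}q^j\le q^{-n}$. This proves the first claim.

If $u\notin D_t$, then for every $\xi$, some term with $j\le t$ exceeds $3q^{t+1}-q^n\ge2q^{t+1}$. Every term with $j>t$ is at most $q^{t+1}+q^n\le2q^{t+1}$. This proves the second claim.

If $u\notin D_m$, Jensen's inequality gives $H(u)>3q^n$, whereas $H(u^*)\le q^n$. Since $f^B$ never decreases, a reachable state has $s\le q^nH(0)\le1/2$. The state $(s+q^{2n}/2,u^*)$ is therefore feasible. It improves both utilities by at least $q^{2n}/2>\epsilon$. ∎

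Let $V(z_1,\dots,z_d)$ denote the $d$-dimensional volume of the parallelepiped spanned by $z_1,\dots,z_d$.

**Lemma 7.** *For fixed linearly independent $z_1,\dots,z_d\in\mathbb R^n$ and numbers $\theta_i>0$,*
$$\Pr\big[|\langle w_j,z_i\rangle|\le\theta_i\text{ for all }i\big]\le\frac{\prod_i4n\theta_i}{V(z_1,\dots,z_d)}.$$

*Proof.* We have $\omega_h/\omega_{h-1}=\int_{-1}^1(1-t^2)^{(h-1)/2}dt\ge1/\sqrt h$, because the integrand is at least $1/2$ for $|t|\le1/\sqrt h$. The projection of $w_j$ onto the span of the $z_i$ thus has density at most
$$(2\sqrt n)^d\,\omega_{n-d}/\omega_n\le(2n)^d.$$
The constraints confine this projection to a set of volume $\prod_i2\theta_i/V(z_1,\dots,z_d)$. ∎

Suppose that an $\epsilon$-successful $(k,r)$-protocol exists. By averaging, fix its random seed so that it succeeds with probability at least $2/3$ over the instance.

List the $u$-components of the initial state and of all offers, in chronological order. Let $u_t$ be the first entry in $D_t$, if there is one. In particular, $u_0=0$. By Lemma 6, all of $u_0,\dots,u_m$ exist in a successful run.

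Put $\gamma=1/(40n^2)$. Call a tuple $(u_1,\dots,u_m)$ *spread* if
$$V(\bar u_i,\dots,\bar u_m)\ge(\gamma/2)^{n-i}\qquad\text{for }1\le i\le m.$$

**Lemma 8.** *The probability that $u_m$ exists and $(u_1,\dots,u_m)$ is not spread is at most $1/10$.*

*Proof.* Until $u_t$ appears, the current state and all offers have $u$-components outside $D_t$. By Lemma 6, the responses up to that time depend only on $w_1,\dots,w_t$. So do the existence and the value of $u_t$.

Condition on these vectors. Since $\|\bar u_t\|\ge1$, Lemma 7 bounds the probability of $|\ell_{t+1}(u_t)|<\gamma$ by $4n\gamma$. Except with probability $4nm\gamma\le1/10$, we therefore have
$$|\ell_{t+1}(u_t)|\ge\gamma\quad\text{for every }t<m\text{ such that }u_t\text{ exists}.\tag{6}$$

Assume (6) and that $u_m$ exists. Set $w_n=e_0$, so that $\ell_n\equiv1$. Form the $n\times n$ matrix $K_{ij}=\ell_i(u_{j-1})$. Its diagonal entries have magnitude at least $\gamma$. We also have $|K_{ij}|\le3q^{j-i}$ for $i<j$, and $|K_{ij}|\le1$ for $i>j$.

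Multiply entry $(i,j)$ by $q^{(i-j)/2}$. This preserves all principal minors and bounds each off-diagonal entry by $3q^{|i-j|/2}$. The off-diagonal part now has absolute row and column sums at most
$$\frac{6\sqrt q}{1-\sqrt q}\le\frac\gamma2.$$
In every principal submatrix, the off-diagonal part thus has operator norm at most $\gamma/2$. All singular values of that submatrix are at least $\gamma/2$.

The principal minor of $K$ on the indices $i+1,\dots,n$ consequently has magnitude at least $(\gamma/2)^{n-i}$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality, its magnitude is at most
$$V(w_{i+1},\dots,w_n)\,V(\bar u_i,\dots,\bar u_m).$$
The first factor is at most $1$, so the tuple is spread. ∎

**Lemma 9.** *For any fixed spread tuple $(z_1,\dots,z_m)$,*
$$\Pr[z_t\in D_t\text{ for all }t]\le\epsilon^{n^2/40}.$$

*Proof.* For each $i$, the event requires $|\langle w_i,\bar z_t\rangle|\le3q^{t+1-i}$ for $t=i,\dots,m$. Since $24n/\gamma=960n^3\le q^{-1/2}$, Lemma 7 bounds the probability of this requirement by
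$$\prod_{d=1}^{n-i}\frac{24n}{\gamma}\,q^d\le\prod_{d=1}^{n-i}q^{d-1/2}=q^{(n-i)^2/2}.$$
The $w_i$ are independent, so the total probability is at most $q^{n(n-1)(2n-1)/12}$. For $n\ge2$,
$$\frac{n(n-1)(2n-1)}{12(2n+1)}\ge\frac{n^2}{40}.$$
Substituting $q=\epsilon^{1/(2n+1)}$ proves the claim. ∎

*Proof of Theorem 2.* With the seed fixed, the list of offers is determined by the positions of the acceptances. There are at most
$$\sum_{i\le r}\binom ki\le\min\{(k+1)^r,2^k\}$$
possible lists. Each has at most $k+1$ entries, including the initial state.

Let $\mathcal T$ be the set of spread tuples that occur as subsequences of these lists. This set does not depend on the instance, and
$$|\mathcal T|\le\min\{(k+1)^{r+m},\,2^{2k+1}\}.\tag{7}$$

The sets $D_t$ are nested, so $u_1,\dots,u_m$ appear in chronological order. If they form a spread tuple, they are distinct, and the tuple belongs to $\mathcal T$. Lemma 8 and a union bound over $\mathcal T$ using Lemma 9 give
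$$\frac23\le\frac1{10}+|\mathcal T|\,\epsilon^{n^2/40}.$$
Our assumptions imply $n^2\Lambda\ge350$. Hence
$$\ln|\mathcal T|\ge\frac{n^2\Lambda}{40}-\ln2\ge\frac{n^2\Lambda}{50}.$$
The first bound in (7) gives the first assertion. The second gives
$$k\ge\frac{n^2\Lambda}{100\ln2}-\frac12\ge\frac{n^2\Lambda}{100}.\qquad∎$$

*Proof of Corollary 2.* Use the objective $q^nH$, which is convex, $1$-Lipschitz, and $1$-smooth. Let the algorithm name its output in one additional step, and let $k$ be the resulting number of steps. By Lemma 6, every $\epsilon$-minimizer lies in $D_m$.

Form the list consisting of $0$ and the named points, and define $u_t$ as before. Since $D_t$ is closed, both the value and the gradient at a point outside $D_t$ depend only on $w_1,\dots,w_t$. Lemma 8 therefore holds with the same proof. With the seed fixed, there are at most $2^k$ lists, so again $|\mathcal T|\le2^{2k+1}$. The preceding calculation gives $k\ge n^2\Lambda/100$. ∎
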